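# A short proof of convergence for online gradient descent in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pontil, Ying and Zhou showed that regularized online gradient descent with an admissible convex loss converges in the RKHS norm. The convergence holds in probability, and almost surely if the step sizes are square summable and the loss is differentiable. We give a short self-contained proof which uses no martingales, conditional expectations or stopping times. Almost sure convergence comes from telescoping the cube of the error. The loss need not be differentiable, and their general error rates in the RKHS norm follow with smaller constants.

**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, stochastic gradient descent, convex loss, almost sure convergence.

**AMS Subject Classification Numbers:** 68Q32, 68T05, 62L20.

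## 1 Introduction

Let $z_t=(x_t,y_t)$, $t\in\mathbb N$, be independent samples from a probability measure $\rho$ on $Z=X\times Y$, where $X\subset\mathbb R^d$ is compact and $Y\subset\mathbb R$ is bounded. Fix a Mercer kernel $K$ on $X$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Writing $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$, we have
$$f(x)=\langle f,K_x\rangle_K,\qquad \|K_x\|_K\le\kappa,\qquad f\in\mathcal H_K,\ x\in X. \tag{1.1}$$

A *loss* is a Borel function $V:Y\times\mathbb R\to[0,\infty)$ which is convex in its second variable. Its left derivative in that variable is denoted by $V_2'$. For $\lambda>0$ and $z=(x,y)$, put
$$\mathcal V_\lambda(z,f)=V(y,f(x))+\frac\lambda2\|f\|_K^2,\qquad \mathcal Q(f)=\int_Z\mathcal V_\lambda(z,f)\,d\rho(z).$$
The *regularizing function* $f_\lambda$ is the minimizer of $\mathcal Q$ over $\mathcal H_K$. Online gradient descent with deterministic step sizes $\eta_t\ge0$ approximates it by the *learning sequence*
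$$f_1=0,\qquad f_{t+1}=f_t-\eta_tg_t,\qquad g_t=V_2'(y_t,f_t(x_t))K_{x_t}+\lambda f_t. \tag{1.2}$$

The main result of Pontil, Ying and Zhou [13, Theorems 1 and 2] is that $\|f_t-f_\lambda\|_K\to0$ in probability and, under further hypotheses, almost surely. We prove both parts in full generality. The only tools from probability are Tonelli's theorem and Markov's inequality, and no lemma is imported from [13] or from the stochastic approximation literature.

Section 2 states the results and compares the argument with earlier ones. Section 3 proves convergence, and Section 4 deduces error rates.

## 2 Main results

We keep the hypotheses of [13]. In particular, $V_0=\sup_yV(y,0)$ and $V_0'=\sup_y|V_2'(y,0)|$ are finite throughout.

### 2.1 Admissible losses and the learning sequence

**Definition 1** ([13]). For $0\le\alpha<1$, a loss $V$ is *$\alpha$-admissible* when
$$M_\alpha=\sup\Big\{\frac{|V_2'(y,s)-V_2'(y,0)|}{|s|^\alpha}:\ y\in Y,\ s\ne0\Big\}<\infty.$$
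It is *$1$-admissible* when, for every $\lambda>0$,
$$M_1(\lambda)=\sup\Big\{\frac{|V_2'(y,s)-V_2'(y,0)|}{|s|}:\ y\in Y,\ 0<|s|\le\frac{2\kappa^2V_0'}{\lambda}\Big\}<\infty,$$
where an empty supremum is zero.

Set $\mu_\alpha(\lambda)=\kappa^2+\lambda$ for $\alpha<1$, and $\mu_1(\lambda)=\kappa^2M_1(\lambda)+\lambda$. Admissibility is used only to bound the gradients.

**Proposition 1.** *Let $\lambda>0$, let $V$ be $\alpha$-admissible for some $\alpha\in[0,1]$, and let $\eta_t\mu_\alpha(\lambda)\le1$ for all $t$. Then there is a finite constant $G$, independent of the samples and the step sizes, such that*
$$\|g_t\|_K\le G\qquad\text{for all }t\in\mathbb N. \tag{2.1}$$

The proof is a single induction, given in the appendix.

### 2.2 Convergence results

**Theorem 1.** *Under the hypotheses of Proposition 1, suppose that $\sum_t\eta_t=\infty$ and $\eta_t\to0$. Then $\mathbb E\|f_{T+1}-f_\lambda\|_K^2\to0$. Consequently, for every $\varepsilon>0$,*
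$$\lim_{T\to\infty}\operatorname{Prob}\big\{\|f_{T+1}-f_\lambda\|_K\ge\varepsilon\big\}=0. \tag{2.2}$$

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose also that $\sum_t\eta_t^2<\infty$. Then $\|f_{T+1}-f_\lambda\|_K\to0$ almost surely. Equivalently, for every $\varepsilon>0$,*
$$\lim_{\ell\to\infty}\operatorname{Prob}\Big\{\sup_{T\ge\ell}\|f_{T+1}-f_\lambda\|_K\ge\varepsilon\Big\}=0. \tag{2.3}$$

Theorem 2 of [13] assumes in addition that $V(y,\cdot)$ is differentiable. As printed, it refers to the hypotheses of Theorem 3 of that paper, apparently a misprint for Theorem 1. The former are a special case of the latter, so both readings are covered here.

### 2.3 Related work

Algorithm (1.2) is studied in [6, 13, 15, 17]. In [13], the proof of Theorem 1 uses the quadratic growth of $\mathcal Q$ at $f_\lambda$ and the limit of a weighted sum of products. That limit, and a smoothing argument for nondifferentiable losses, are taken from [17]. The proof of Theorem 2 then adds the first-order equation for $f_\lambda$ and a maximal Azuma–Hoeffding inequality. We use none of these.

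Several of our ingredients are known. Proposition 1 comes from [13, 17]. We keep their idea of an invariant ball and merge the cases $\alpha=0$, $0<\alpha<1$ and $\alpha=1$ into one induction. The recursion in Lemma 1(b) is standard [7, 10]. We derive it one sample at a time, as in regret analysis [5], so that no subgradient of $\mathcal Q$ is needed. Passing from it to Theorem 1 is also classical [12, Section 2.2]. For Theorem 1, therefore, we shorten the proof in [13] but claim no new idea.

The simplification over other known proofs lies in the passage to almost sure convergence. We know of two short routes.

1. One can prove a conditional form of the recursion and apply a supermartingale convergence theorem, as in Gladyshev [4] and Robbins and Siegmund [14]. See [8] for a modern account. This also avoids differentiability, but it leaves the control of the sample paths to martingale theory.
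2. One can use a deterministic lemma on slowly varying sequences with a finite weighted sum. See Alber, Iusem and Solodov [1, Proposition 2], Mairal [9, Lemma A.5], and the extension by Orabona [11]. The proofs known to us argue by contradiction and track the crossings of the sequence between two levels. A recent example, for the extended form, is [2, Lemma A.3].

The second route is the closest to ours. We replace its crossing argument by the one-line inequality (3.4), which telescopes and gives an explicit bound on each path. In continuous time, differentiating a higher power of a function is a familiar device in connection with Barbălat's lemma; see [16] and [3, proof of Lemma 6]. Inequality (3.4) is a discrete form of that device, which we have not seen used for stochastic gradient descent.

## 3 Proofs of Theorems 1 and 2

Write $r_t=\|f_t-f_\lambda\|_K$ and $u_t=\mathbb E[r_t^2]$. Both theorems follow from two inequalities.

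**Lemma 1.** *Under the hypotheses of Proposition 1, for every $t\in\mathbb N$,*

*(a) $|r_{t+1}-r_t|\le G\eta_t$;*

*(b) $u_{t+1}\le(1-\lambda\eta_t)u_t+G^2\eta_t^2$.*

**Proof.** Part (a) follows from (2.1) and the triangle inequality. It shows in particular that each $u_t$ is finite.

For (b), convexity and (1.1) give
$$\langle V_2'(y_t,f_t(x_t))K_{x_t},f_\lambda-f_t\rangle_K\le V(y_t,f_\lambda(x_t))-V(y_t,f_t(x_t)).$$
Also, $2\langle f_t,f_\lambda-f_t\rangle_K=\|f_\lambda\|_K^2-\|f_t\|_K^2-r_t^2$. Inserting both relations into
$$r_{t+1}^2=r_t^2+2\eta_t\langle g_t,f_\lambda-f_t\rangle_K+\eta_t^2\|g_t\|_K^2,$$
we obtain
$$r_{t+1}^2+2\eta_t\mathcal V_\lambda(z_t,f_t)\le(1-\lambda\eta_t)r_t^2+2\eta_t\mathcal V_\lambda(z_t,f_\lambda)+G^2\eta_t^2. \tag{3.1}$$
Since $f_t$ is independent of $z_t$, Tonelli's theorem and the minimality of $f_\lambda$ yield
$$\mathbb E\,\mathcal V_\lambda(z_t,f_t)=\mathbb E\,\mathcal Q(f_t)\ge\mathcal Q(f_\lambda)=\mathbb E\,\mathcal V_\lambda(z_t,f_\lambda).$$
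The last quantity is at most $\mathcal Q(0)\le V_0<\infty$. Taking expectations in (3.1) therefore proves (b). □

**Proof of Theorem 1.** Fix $\ell$ and put $\delta_\ell=(G^2/\lambda)\sup_{t\ge\ell}\eta_t$. For $t\ge\ell$, Lemma 1(b) gives
$$u_{t+1}-\delta_\ell\le(1-\lambda\eta_t)(u_t-\delta_\ell).$$
As $\lambda\le\mu_\alpha(\lambda)$, we have $0\le1-\lambda\eta_t\le e^{-\lambda\eta_t}$. Hence
$$u_{T+1}\le\delta_\ell+u_\ell\exp\Big\{-\lambda\sum_{t=\ell}^T\eta_t\Big\},\qquad T\ge\ell. \tag{3.2}$$
Letting $T\to\infty$ and then $\ell\to\infty$ shows that $u_T\to0$. Markov's inequality gives (2.2). □

**Proof of Theorem 2.** Summing Lemma 1(b) over $t$, we get
$$\lambda\,\mathbb E\sum_{t=1}^\infty\eta_tr_t^2\le u_1+G^2\sum_{t=1}^\infty\eta_t^2<\infty. \tag{3.3}$$
Thus $\sum_t\eta_tr_t^2<\infty$ on almost every sample path. Fix such a path. Because $\sum_t\eta_t=\infty$, some subsequence of $(r_n)$ tends to zero.

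By the convexity of $r\mapsto r^3$ on $[0,\infty)$ and Lemma 1(a),
$$r_t^3-r_{t+1}^3\le3r_t^2(r_t-r_{t+1})\le3G\eta_tr_t^2. \tag{3.4}$$
Sum this over $T\le t<n$ and let $n\to\infty$ along the subsequence. The result is
$$r_T^3\le3G\sum_{t=T}^\infty\eta_tr_t^2 .$$
The right side is the tail of a convergent series, so $r_T\to0$. □

## 4 Error rates

The same recursion gives the general rates of [13] without the summation lemma quoted there from [17]. We do not revisit the refinements in [13] for particular losses.

**Theorem 3.** *Let $\lambda>0$, let $V$ be $\alpha$-admissible, and let $\eta_t=t^{-\theta}/\mu$ with $\mu\ge\mu_\alpha(\lambda)$. Let $G$ be any constant satisfying (2.1).*

*1. If $0<\theta<1$, then $\mathbb E\|f_{T+1}-f_\lambda\|_K^2$ is at most*
$$\Big(\|f_\lambda\|_K^2+\frac{G^2T^{1-\theta}}{(1-\theta)\mu^2}\Big)\exp\Big\{-\frac{\lambda(1-2^{\theta-1})}{\mu(1-\theta)}(T+1)^{1-\theta}\Big\}+\frac{2G^2}{\lambda\mu T^\theta}.$$

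*2. If $\theta=1$ and $\mu>\lambda$, then*
$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le\Big(\|f_\lambda\|_K^2+\frac{4G^2}{\mu(\mu-\lambda)}\Big)(T+1)^{-\lambda/\mu}.$$

**Proof.** Note that $u_1=\|f_\lambda\|_K^2$. For part 1, take $\ell=\lceil T/2\rceil$, so that $\delta_\ell\le2G^2/(\lambda\mu T^\theta)$. Lemma 1(b) and $t^{-2\theta}\le t^{-\theta}$ give
$$u_\ell\le u_1+\frac{G^2}{\mu^2}\sum_{t=1}^Tt^{-\theta}\le u_1+\frac{G^2T^{1-\theta}}{(1-\theta)\mu^2}.$$
Moreover,
$$\sum_{t=\ell}^Tt^{-\theta}\ge\int_{(T+1)/2}^{T+1}s^{-\theta}\,ds=\frac{1-2^{\theta-1}}{1-\theta}(T+1)^{1-\theta}.$$
Substituting these three bounds into (3.2) proves part 1.

For part 2, put $p=\lambda/\mu\in(0,1)$. We have $(1-p/t)(t+1)^p\le t^p$, because $1-p/t\le e^{-p/t}$ and $(1+1/t)^p\le e^{p/t}$. Multiply Lemma 1(b) by $(t+1)^p$ and sum over $t\le T$. Using $(t+1)^p\le2t^p$, we find
$$(T+1)^pu_{T+1}\le u_1+\frac{2G^2}{\mu^2}\sum_{t=1}^\infty t^{p-2}\le u_1+\frac{4G^2}{\mu^2(1-p)},$$
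which is the stated bound. □

Theorem 3 of [13] has the same form. In place of $\|f_\lambda\|_K^2$ it has the upper bound $2\mathcal D(\lambda)/\lambda$, where $\mathcal D(\lambda)$ is $\mathcal Q(f_\lambda)$ minus the least expected loss of a measurable function. In place of $G$ it has a constant $\nu_\alpha(\lambda)$, which satisfies (2.1) by the remark in the appendix. We thus recover that theorem with its numerical factors $9$, $19$, $9$ reduced to $1$, $2$, $4$.

## Appendix

**Proof of Proposition 1.** We first choose $R\ge0$ so that, for each $y\in Y$ and $|s|\le\kappa R$, there are numbers $m\ge0$ and $b$ with
$$V_2'(y,s)=ms+b,\qquad \kappa^2m+\lambda\le\mu_\alpha(\lambda),\qquad \kappa|b|\le\lambda R. \tag{A.1}$$

- If $\alpha<1$, take $m=0$ and any $R$ large enough that $\kappa V_0'+\kappa M_\alpha(\kappa R)^\alpha\le\lambda R$.
- If $\alpha=1$, take $R=2\kappa V_0'/\lambda$, $b=V_2'(y,0)$ and $m=(V_2'(y,s)-b)/s$, with $m=0$ when $s=0$. Then $m\ge0$ by convexity, and $m\le M_1(\lambda)$ by definition.

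Suppose that $\|f_t\|_K\le R$, as is the case for $t=1$. By (1.1) we may apply (A.1) with $y=y_t$ and $s=f_t(x_t)$. Put $c=1-\lambda\eta_t$. The step size condition gives $c\ge\eta_t\kappa^2m\ge0$, so
$$\|cf_t-\eta_tmsK_{x_t}\|_K^2=c^2\|f_t\|_K^2-\eta_tms^2\big(2c-\eta_tmK(x_t,x_t)\big)\le c^2R^2.$$
Since $f_{t+1}=(cf_t-\eta_tmsK_{x_t})-\eta_tbK_{x_t}$, it follows that
$$\|f_{t+1}\|_K\le cR+\eta_t\lambda R=R.$$
Thus $\|f_t\|_K\le R$ for all $t$. By (A.1) again,
$$\|g_t\|_K\le\kappa^2mR+\kappa|b|+\lambda R\le(\mu_\alpha(\lambda)+\lambda)R,$$
which proves (2.1). □

**Remark.** The following is needed only for the comparison of constants in Section 4. The constant used in [13] is
$$\nu_\alpha(\lambda)=\kappa\sup\{|V_2'(y,s)|:\ y\in Y,\ |s|\le\kappa C_\alpha(\lambda)\}+\lambda C_\alpha(\lambda).$$
It satisfies (2.1) provided that $R=C_\alpha(\lambda)$ is an allowed radius in the proof above. For $\alpha=1$, $C_1(\lambda)=2\kappa V_0'/\lambda$ is the radius we chose. For $\alpha<1$,
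$$C_\alpha(\lambda)=\frac2\lambda\big(\kappa V_0'+(1-\alpha)B\big),\qquad B=\big[\kappa M_\alpha(2\kappa/\lambda)^\alpha\big]^{1/(1-\alpha)}.$$
With $R=C_\alpha(\lambda)$, the weighted arithmetic–geometric mean inequality gives
$$\kappa V_0'+\kappa M_\alpha(\kappa R)^\alpha=\kappa V_0'+\Big(\frac{\lambda R}2\Big)^\alpha B^{1-\alpha}\le\kappa V_0'+(1-\alpha)B+\frac{\alpha\lambda R}2\le\lambda R,$$
so this radius is allowed too.
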